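# Super-Exponential Reliability Limits for the Noisy Adaptive 20 Questions Problem with Vanishing Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adaptive search over the unit cube when the noise vanishes with the size of the query. For a binary symmetric channel whose crossover probability is continuous and non-decreasing in the size, positive at positive sizes, and at most a constant times the size, we determine the minimal mean number of queries up to an additive logarithmic term. In each fixed dimension, the result is uniform over resolutions $\delta\le 1/4$ and excess-resolution probabilities $\varepsilon\in(0,1)$. When the crossover probability is proportional to the size, the best excess-resolution probability with $l$ queries on average at rate $R\in(0,\log 2)$ is $\exp(-E(R)l^2+O(l\log l))$, with an explicit function $E$. For the same channel at fixed resolution, about $1.997\sqrt{\log(1/\varepsilon)}$ queries are necessary and sufficient as $\varepsilon\to0$. Attaining these two limits requires queries much smaller than a resolution cell. We also find the exact first-order limit, on the same quadratic scale, for a class of clutter channels that stay noisy as the query shrinks.

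## I. Introduction

In the noisy 20 questions problem [1]–[3], a player locates a target from unreliable answers to questions about its position. Under measurement-dependent noise [4], [5], the quality of an answer varies with the size of the queried region.

Zhou and Hero [6] studied adaptive procedures for a target in $[0,1]^d$ when the channel state is a Lipschitz function $f$ of the query size, the basic example being the identity. They showed that $l$ queries on average achieve $-\log\delta\ge lC_f/(d(1-\varepsilon))+O(\log l)$, where $C_f$ is the best mutual information of an independent random query design. Their bound is stated down to $\varepsilon=0$, and they left the converse open. This raises the question of how small $\varepsilon$ can be at a given resolution.

The best previous bounds that we know of have the form of Burnashev's formula [7]. Consider a binary symmetric channel (BSC) with crossover probability $\phi(a)$ at size $a$. The three-phase search of Kaspi, Shayevitz and Javidi [4] and the sorted posterior matching (PM) algorithm of Chiu and Javidi [5, Theorem 1] both spend about $\log(1/\varepsilon)/C_1$ queries on confirming a cell. Here $C_1$ is the divergence between the two output laws when that cell is queried. This gives the optimal error exponent when $\phi$ is non-decreasing and $\phi(0)>0$. Related work treats Gaussian noise on a fixed grid of cells [8] and second-order terms for a fixed channel [9], [10].

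The identity function falls outside this theory. Its Burnashev exponent is infinite, although every informative query is noisy. We show that Burnashev's formula then fails to give the limit, and that at fixed resolution it fails even in order of magnitude. A player who has found the right cell should continue to search inside it. The extra digits are never reported, but they permit smaller queries, whose answers are more trustworthy.

Theorem 1 gives the resulting limit for a class of BSCs with vanishing noise, with a converse over all adaptive procedures. Corollary 1 evaluates it for the identity function, and Proposition 1 shows that procedures confined to the resolution grid fall short. Theorem 2 treats channels in which false alarms vanish with the query size but misses do not.

## II. Problem Formulation

### Notation

Logarithms are natural unless a base is shown. We write $|\mathcal A|$ for Lebesgue measure, $\mathbb 1(\cdot)$ for the indicator function and $z_+$ for $\max\{z,0\}$. A set of size $e^{-x}$ has *depth* $x$.

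### A. Noisy 20 Questions Problem

The target $\mathbf S\in[0,1]^d$ has an arbitrary density. At time $t$, the player chooses a measurable set $\mathcal A_t\subseteq[0,1]^d$. The true answer is $X_t=\mathbb 1(\mathbf S\in\mathcal A_t)$. The player observes $Y_t\sim W^{|\mathcal A_t|}(\cdot|X_t)$ in a finite alphabet $\mathcal Y$, with fresh noise at each time.

### B. The Measurement-Dependent Channel

**Definition 1.** The family $\{W^a\}$ is a *vanishing BSC* if $W^a$ is a BSC with crossover probability $\phi(a)$, where $\phi:[0,1]\to[0,\frac12]$ is continuous and non-decreasing, and $0<\phi(a)\le Ka$ for all $a>0$ and some $K\ge1$.

In the notation of [6], $\phi=\nu f$. Complementing all queries and responses gives the corresponding non-increasing functions that vanish at size $1$.

**Definition 2.** The family $\{W^a\}$ is a *clutter channel* if the following conditions hold.

1. The entries of $W^a$ are Lipschitz in $a$, and each $W^a$ is a degraded version of $W^0$.
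2. There are $K_1\ge1$ and exponents $\gamma_y\ge0$, not all zero, such that for all $a\in(0,1]$ and $y\in\mathcal Y$,
$$W^a(y|1)\ge 1/K_1,\qquad a^{\gamma_y}/K_1\le W^a(y|0)\le K_1a^{\gamma_y}.$$

An example is a binary detector that misses the target with probability $\mu\in(0,1)$ and is also triggered by Poisson clutter of intensity $\nu>0$. Then $W^a(0|0)=e^{-\nu a}$ and $W^a(0|1)=\mu e^{-\nu a}$.

### C. Adaptive Query Procedures

We follow [6, Definition 2] and make the player's independent randomness $U$ explicit.

**Definition 3.** An $(l,d,\delta,\varepsilon)$-adaptive query procedure chooses $\mathcal A_t$ as a function of $(U,Y^{t-1})$, stops at a stopping time $\tau\ge0$, and computes an estimate $\hat{\mathbf S}$ from $(U,Y^\tau)$. For every target density, it satisfies
$$\mathbb E[\tau]\le l,\qquad \Pr\{\|\hat{\mathbf S}-\mathbf S\|_\infty>\delta\}\le\varepsilon .$$

The mean sample complexity $l^*(d,\delta,\varepsilon)$ is the infimum of the $l$ for which such a procedure exists.

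## III. Main Results

All proofs are given in the appendices.

### A. Preliminaries

For a vanishing BSC, put $g(x):=-\log\phi(e^{-x})$ and $\kappa:=1+\log_2K$. The function $g$ is continuous and non-decreasing on $[0,\infty)$, and
$$g(x)\ge\max\{\log2,\;x/\kappa\}.\tag{1}$$
For $c\in(0,1]$, let $\psi(c)$ be the positive root of
$$e^{-1/\psi}+e^{-c/\psi}=1,\tag{2}$$
and let $\psi(c):=0$ for $c\le0$. This is Shannon's minimal cost per nat for a noiseless binary channel with letter costs $1$ and $c$ [11]. It is continuous and non-decreasing, and $c/\log2\le\psi(c)\le1/\log 2$.

For $B>0$, write $\psi_B(x):=\psi(1-g(x)/B)$. For $r\ge0$ and $L>0$, define
$$T(r,L):=\frac{r}{\log2}+\min_{B>0}\left\{\frac LB+\int_r^\infty\psi_B(x)\,dx\right\}.\tag{3}$$

The formula has the following interpretation. Reaching a cell of depth $r$ takes $r/\log2$ queries. Afterwards, a positive response at depth $x$ gives about $g(x)$ nats of evidence against every point outside the cell, and $L$ nats are needed. If the deepest queries yield $B$ nats each, an earlier positive response saves $g(x)/B$ of a later query. The two responses therefore have net costs $1$ and $1-g(x)/B$, and the integral is the least net cost of descending.

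### B. Main Results and Discussions

Divide the cube into $M^d$ equal cubic cells. Map a point of the $i$-th cell to $(i-1+u)/M^d$, where $u\in[0,1)$ is the relative position of its first coordinate in the cell. Preimages under this map preserve size. We may therefore describe queries as subsets of $[0,1)$, in which cells are half-open intervals. To *follow* a response is to replace the current interval $\mathcal I$ by its queried part if the response is $1$, and by the remainder otherwise.

---

**Algorithm 1: Adaptive query procedure with search below the resolution**

**Input:** $M$ and $\varepsilon$. Set $r=d\log M$, $L=\log(1/\varepsilon)$ and $T=T(r,L)$. Let $B$ attain the minimum in (3), and set
$$k=\lceil\log_2(4KT^2)\rceil,\qquad n=\left\lceil T-\frac r{\log2}+\log_2(2T)+8\kappa+2\right\rceil .$$

1. Select an interval $\mathcal I$ of length $2^{-k}$ with the block code described in Appendix A.
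2. While $|\mathcal I|>M^{-d}$, query the left half of $\mathcal I$ and follow the response. If $\mathcal I$ then meets two cells, query its part in the left cell and follow the response.
3. Set $Z=0$ and repeat the following $n$ times.
   - Put $x=-\log|\mathcal I|$ and $c=1-g(x)/B$.
   - If $c>1/T$, query the left fraction $e^{-c/\psi(c)}$ of $\mathcal I$ and follow the response. Otherwise, query $\mathcal I$ and keep it.
   - If the response is $1$, add $g(x)$ to $Z$.
4. If $Z\ge L+(n+1)\log2$, output the center of the cell containing $\mathcal I$. Otherwise, return to Step 1.

---

**Theorem 1.** *Consider a vanishing BSC. Let $d\in\mathbb N$, $\delta\in(0,\frac14]$, $\varepsilon\in(0,1)$ and $T=T\big(d\log\frac1{2\delta},\log\frac1\varepsilon\big)$. Then*
$$-c_K\log(T+2)\le l^*(d,\delta,\varepsilon)-(1-\varepsilon)T\le c_K\log(T+2)+d,\tag{4}$$
*where $c_K$ depends only on $K$. The term $d$ can be omitted if $1/(2\delta)$ is an integer.*

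The upper bound combines Algorithm 1 with the termination strategy of [6], [9]. The accept-or-restart structure is due to Yamamoto and Itoh [12]. Confirming earlier information while sending later information is the idea behind implicit confirmation in feedback coding [13], [14]. Here the later information has no value of its own and is acquired in order to improve the channel.

Like the converse of Berlin *et al.* [15], our lower bound separates locating the target from testing the location. Its main step is a supermartingale that limits how quickly any procedure can gain depth and evidence together.

We make two remarks. First, $T(r,L)\to\infty$ as $L\to\infty$, so $l^*(d,\delta,0)=\infty$. For these channels, the case $\varepsilon=0$ of [6, Theorem 2] must be read as a vanishing probability, and (4) says how fast it can vanish.

Second, the decay can be very fast. For $\phi(a)=e^{-1/a}$ we have $g(x)=e^x$, and the bounds on $\psi$ give $T(r,L)=\max\{r,\log L\}/\log2+O(1)$. In fixed dimension, $l$ queries then achieve both $\delta^d=2^{-l+O(\log l)}$ and $\varepsilon=\exp(-2^{\,l-O(\log l)})$.

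The phenomenon does not require a noiseless limiting channel. For a clutter channel, let $I(p)$ be the mutual information of $W^0$ under a $\mathrm{Bern}(p)$ input, and define
$$C:=\max_pI(p),\qquad D:=D\big(W^0(\cdot|0)\,\|\,W^0(\cdot|1)\big),\qquad b:=\sum_yW^0(y|1)\gamma_y .$$
The role of $\psi$ is played by a reciprocal capacity per unit cost [16],
$$\chi(w):=\inf_{0<p<1}\frac{1-wp}{I(p)},\qquad w\in[0,1].$$

**Theorem 2.** *Fix a clutter channel and a dimension $d$. Suppose that $\delta_n\le\frac14$, $\frac dn\log\frac1{\delta_n}\to R\in[0,\infty)$ and $\frac1{n^2}\log\frac1{\varepsilon_n}\to E\in(0,\infty)$. Then*
$$\lim_{n\to\infty}\frac{l^*(d,\delta_n,\varepsilon_n)}n=T_{\rm c}(R,E):=\frac RC+\inf_{B>R}\left\{\frac E{bB}+\int_R^B\chi(x/B)\,dx\right\}.\tag{5}$$
*For $R>0$, this limit equals $R/C+E/(bR)$ if and only if $E\le bR^2/D$.*

Setting $T_{\rm c}(R,E)=1$ reveals a critical rate. For $CD/(C+D)\le R<C$, the optimal quadratic exponent is $bR(1-R/C)$, which corresponds to finding a cell and querying it repeatedly. At smaller rates, searching below the resolution is strictly better.

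### C. Comparisons with Other Adaptive Query Procedures over a Measurement-Dependent BSC

We now take $f$ to be the identity. For $y\ge\log2$, define
$$u(y):=\frac{\log(e^y-1)}y,\qquad J(y):=\int_y^\infty\frac{dz}{z^2(1-e^{-z})},\qquad \beta(y):=\frac1{J(y)+u(y)/\log2}.$$
As $y$ increases, $\beta(y)u(y)$ increases from $0$ to $\log2$. We can thus define $E(R)$ on $[0,\log 2)$ by
$$R=\beta(y)u(y),\qquad E(R)=\frac{\beta(y)^2}2\left(J(y)+\frac{u(y)}y\right).\tag{6}$$

**Corollary 1.** *Fix $d$, and let $\phi(a)=\nu a$ with $\nu\in(0,\frac12]$.*

*(i) For fixed $\delta\le\frac14$, as $\varepsilon\to0$,*
$$l^*(d,\delta,\varepsilon)=\sqrt{2J(\log2)\log(1/\varepsilon)}+O(\log\log(1/\varepsilon)).$$

*(ii) For $R\in(0,\log2)$, let $\varepsilon^*(l,R)$ be the infimum of the $\varepsilon$ for which an $(l,d,e^{-lR/d},\varepsilon)$-adaptive query procedure exists. Then*
$$-\log\varepsilon^*(l,R)=E(R)\,l^2+O(l\log l),$$
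*and $E(R)>R(1-R/\log2)$.*

The constant $\sqrt{2J(\log2)}\approx1.997$ does not depend on $d$, $\delta$ or $\nu$.

When run on the grid of the required resolution, sorted PM and the procedures of [6] query only unions of cells. The following bound applies to every procedure of this kind.

**Proposition 1.** *In the setting of Theorem 1, put $r=d\log\frac1{2\delta}$ and $T^\circ=r/\log2+\log(1/\varepsilon)/g(r)$. If every non-empty query of an $(l,d,\delta,\varepsilon)$-adaptive query procedure has size at least $(2\delta)^d$, then*
$$l\ge(1-\varepsilon)T^\circ-c_K\log(T^\circ+2).$$

For $\phi(a)=\nu a$, such procedures have quadratic exponent at most $R(1-R/\log2)$, so they are suboptimal at every rate in $(0,\log 2)$. At fixed resolution, they need order $\log(1/\varepsilon)$ queries, whereas order $\sqrt{\log(1/\varepsilon)}$ suffices.

### D. Numerical Illustration

The table evaluates (6). The last column is the optimal $B$ divided by $l$, which to first order is the final depth per query asked.

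| $y$ | $R$ | $E(R)$ | Grid bound $R(1-R/\log 2)$ | $\beta(y)$ |
|---|---|---|---|---|
| $\log 2$ | 0 | 0.251 | 0 | 0.502 |
| 0.8 | 0.128 | 0.245 | 0.104 | 0.502 |
| 1.0 | 0.273 | 0.222 | 0.165 | 0.504 |
| 1.5 | 0.432 | 0.173 | 0.163 | 0.520 |
| 2.0 | 0.499 | 0.142 | 0.140 | 0.538 |

Even when the task is only to name the half of $[0,1]$ that contains the target, Algorithm 1 narrows the search to an interval of length roughly $e^{-l/2}$.

## IV. Conclusion

We determined the mean sample complexity of adaptive search over vanishing BSCs up to a logarithmic term in each fixed dimension. For clutter channels, we determined it to first order on the quadratic scale. In both cases, the limit comes from balancing deeper localization against immediate evidence. The exact order of the remainder in (4) is still open. So is the limit for general asymmetric channels in which both false alarms and misses vanish with the query size.

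## Appendix A: Achievability Proof of Theorem 1

Implied constants in this appendix depend only on $K$.

**Lemma 1.** *The minimum in (3) is attained, and every minimizer satisfies $B\ge g(r)$ and $4\kappa B\ge T\log2$. The function $T$ is non-decreasing and $(1/\log2)$-Lipschitz in each argument, and it tends to infinity with $L$.*

*Proof.* The integral in (3) is continuous and non-decreasing in $B$. It vanishes for $B\le g(r)$ and tends to infinity with $B$. Hence minimizers exist and satisfy $B\ge g(r)\ge\log2$, and the claims about $L$ follow. For fixed $B$, the derivative of the whole expression in $r$ is $1/\log2-\psi_B(r)\in[0,1/\log2]$.

By (1), $r\le\kappa B$, and $\psi_{2B}$ vanishes on $[2\kappa B,\infty)$. Using $2B$ in (3) therefore gives
$$T\le\frac L{2B}+\frac{2\kappa B}{\log2}\le\frac T2+\frac{2\kappa B}{\log2}.\qquad\blacksquare$$

Fix the target location, and assume first that $T$ exceeds a large constant $T_0(K)$. In particular, $T\ge4$ and $n+1\le2T$. We analyze one round of Algorithm 1.

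*Step 1.* Membership in any set can be tested with error probability at most $1/16$ by $O(1)$ queries. To do so, cut the set into $\lceil4K\rceil$ pieces of size at most $1/(4K)$, query each piece a sufficiently large fixed number of times, and take majorities.

By the Gilbert–Varshamov bound, the $2^k$ dyadic intervals can be labeled by binary words of length $128k$ at pairwise distances greater than $32k$. Test each bit of the target's label and decode to the nearest word. Failure requires at least $16k$ wrong tests, which by Hoeffding's inequality has probability at most $e^{-k}\le1/T$. This step uses $O(\log T)$ queries.

*Length.* Step 2 uses at most $r/\log2+2$ queries and ends inside one cell, at depth at least $r$. A round therefore has length at most $T+O(\log T)$.

*Wrong acceptance.* Suppose that the target is outside the cell chosen in Step 2. In Step 3, a positive response at depth $x$ then has conditional probability at most $e^{-g(x)}$. A response string with score $Z$ thus has probability at most $e^{-Z}$. Summing over at most $2^n$ accepted strings bounds the probability of acceptance by $\varepsilon/2$.

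*Correct acceptance.* Steps 2 and 3 use at most $4T$ queries, each with crossover probability at most $K2^{-k}\le1/(4T^2)$. With probability at least $1-2/T$, Step 1 succeeds and all these responses are correct. We show that the round then accepts.

Let $x_t$ and $Z_t$ be the depth and score after $t$ queries of Step 3. Each query satisfies
$$1\le\frac{Z_t-Z_{t-1}}B+\psi_B(x_{t-1})(x_t-x_{t-1})+\frac1T.\tag{7}$$
There are three cases.

- A positive response to a split adds $B(1-c)$ to the score and $c/\psi(c)$ to the depth.
- A negative response to a split adds $1/\psi(c)$ to the depth, by (2).
- A query of the whole interval has a positive response, which adds at least $B(1-1/T)$ to the score.

Every depth increment is at most $1/\psi(1/T)\le\log(2T)$. The last inequality follows from (2), because $\frac1{2T}+e^{-(\log 2T)/T}\le\frac1{2T}+e^{-1/T}\le1$. Since $\psi_B$ is non-increasing and at most $1/\log2$, comparing left and right Riemann sums gives
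$$\sum_{t=1}^n\psi_B(x_{t-1})(x_t-x_{t-1})\le\int_r^\infty\psi_B(x)\,dx+\log_2(2T).$$
Summing (7), and using the definition of $n$ and Lemma 1, we obtain
$$Z_n\ge L+8\kappa B\ge L+2T\log2\ge L+(n+1)\log2 .$$

*Conclusion.* Given the target, the rounds are independent, and their mean number is at most $(1-2/T)^{-1}\le2$. The output cell is therefore wrong with probability at most $\varepsilon$, and
$$l^*\big(d,\tfrac1{2M},\varepsilon\big)\le T+O(\log(T+2)).\tag{8}$$
If $T\le T_0$, the same bound follows by decreasing $\varepsilon$ until $T=T_0+1$.

Now put $\varepsilon'=\varepsilon/(T+2)$. Stop immediately with probability $\varepsilon-\varepsilon'$, and otherwise run the procedure for $\varepsilon'$. By Lemma 1 and (8), the mean length is at most
$$\Big(1-\varepsilon+\frac1{T+2}\Big)\big(T+O(\log(T+2))\big)\le(1-\varepsilon)T+O(\log(T+2)).$$
For general $\delta\le\frac14$, take $M=\lceil1/(2\delta)\rceil$. Rounding increases $r$ by at most $d\log2$, and hence increases $T$ by at most $d\le T$. This proves the upper bound in (4). ∎

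## Appendix B: Converse Proof of Theorem 1 and Proof of Proposition 1

Let $\mathbf S$ be uniform. A query of size zero almost surely misses the target, so we take it to be empty. We also continue with empty queries after time $\tau$. Define
$$\ell_t(\mathbf s):=\prod_{i\le t}W^{|\mathcal A_i|}\big(Y_i\,\big|\,\mathbb 1(\mathbf s\in\mathcal A_i)\big),\qquad\mathcal D:=\{\mathbf s\in[0,1]^d:\|\mathbf s-\hat{\mathbf S}\|_\infty\le\delta\}.$$

**Lemma 2.** *For any channel, $\Lambda:=\int_{\mathcal D^c}\ell_\tau(\mathbf s)\,d\mathbf s\,/\,\ell_\tau(\mathbf S)$ satisfies $\mathbb E[\Lambda]\le\varepsilon$.*

*Proof.* Given $U$, the joint density of the target and a terminal response string is $\ell_\tau(\mathbf S)$, which cancels the denominator. The sum of $\int_{\mathcal D^c}\ell_\tau$ over terminal strings is the conditional excess-resolution probability. Now average over $U$. ∎

Put $v=(2\delta)^d=e^{-r}\le\frac12$, $L=\log(1/\varepsilon)$ and $N=\lceil T\rceil+1$. Note that $|\mathcal D|\le v$.

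### 1) Points consistent with the true answers

Let $\mathcal V_t$ be the set of points $\mathbf s$ with $\mathbb 1(\mathbf s\in\mathcal A_i)=X_i$ for all $i\le t$. Given $\mathcal G_t:=\sigma(U,X^t,Y^t)$, the target is uniform on $\mathcal V_t$. The realized value of $X_t$ therefore has conditional probability $|\mathcal V_t|/|\mathcal V_{t-1}|$. Since $X_t$ has two possible values, induction gives $\mathbb E[1/|\mathcal V_t|]\le2^t$.

Define
$$t_0:=\max\Big\{0,\Big\lfloor\log_2\frac1{2vN}\Big\rfloor\Big\}\ge\frac r{\log2}-\log_2(4N).\tag{9}$$
Each of the following four events has probability at most $1/N$:
$$\{|\mathcal V_{t_0}|<2v\},\quad\{\tau<t_0,\ \mathbf S\in\mathcal D\},\quad\{|\mathcal V_N|<e^{-2N}\},\quad\{\Lambda>N\varepsilon\}.$$
The first two are empty if $t_0=0$. Otherwise, each has probability at most $2v\,\mathbb E[1/|\mathcal V_{t_0}|]\le1/N$. The last two are bounded by Markov's inequality.

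Call a run *regular* if none of these events occurs, $\mathbf S\in\mathcal D$ and $\tau\le N$. A regular run has $\tau\ge t_0$.

### 2) A competing location

Draw $\mathbf S'$ uniformly from $\mathcal V_{t_0}$, conditionally independently of the run and the target given $\mathcal G_{t_0}$. Call $\mathbf S'$ *good* if the following hold:

- $\mathbf S'\notin\mathcal D$;
- $\mathbf S'$ belongs to no query $\mathcal A_t$ with $t\le N$ and $|\mathcal A_t|<v/(4N)$;
- $\ell_\tau(\mathbf S')\le(4N\varepsilon/v)\,\ell_\tau(\mathbf S)$.

On a regular run, these conditions successively exclude volumes of at most $v$, $v/4$ and $v/4$. Since $|\mathcal V_{t_0}|\ge2v$, the point $\mathbf S'$ is good with conditional probability at least $1/4$.

Let $\xi_t$ indicate that $\mathcal A_t$ contains exactly one of $\mathbf S$ and $\mathbf S'$, so that $\xi_t=0$ for $t\le t_0$. For $t\ge t_0$, put
$$r':=r+\log(4N),\qquad x_t:=r'+\log\frac{|\mathcal V_{t_0}|}{|\mathcal V_t|}.$$
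Suppose that the run is regular, $\mathbf S'$ is good and $\xi_t=1$. If $X_t=1$, then $|\mathcal A_t|\ge|\mathcal V_t|\ge e^{-x_t}$. If $X_t=0$, then $\mathbf S'\in\mathcal A_t$, so $|\mathcal A_t|\ge e^{-r'}\ge e^{-x_t}$. In both cases, the query adds at most $g(x_t)$ to the log-likelihood ratio of $\mathbf S$ against $\mathbf S'$. Queries with $\xi_t=0$ add nothing. The third condition on $\mathbf S'$ now gives
$$\sum_{t=t_0+1}^\tau\xi_t\,g(x_t)\ge L-r'.\tag{10}$$

### 3) A supermartingale

Fix $B>0$. Let $c_t=(1-g(x_{t-1})/B)_+$ if $\xi_t=1$, and let $c_t=1$ otherwise. Define
$$\Gamma_t(B):=\sum_{i=t_0+1}^t\big[\psi_B(x_{i-1})(x_i-x_{i-1})-c_i\big].$$
We claim that $2^{\Gamma_t(B)}$, $t\ge t_0$, is a supermartingale for the filtration generated by $\mathcal G_t$ and $\mathbf S'$.

Condition on the past. The target is still uniform on $\mathcal V_{t-1}$. Hence $x_t-x_{t-1}=-\log p_{\xi_t}$, where $(p_0,p_1)$ is the conditional law of $\xi_t$. Write $c=(1-g(x_{t-1})/B)_+$ and $\alpha=\psi(c)\log2\in[0,1)$. The conditional mean of $2^{\Gamma_t-\Gamma_{t-1}}$ is
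$$p_0^{1-\alpha}2^{-1}+p_1^{1-\alpha}2^{-c}.$$
If $c=0$, this is $p_0/2+p_1\le1$. If $c>0$, it equals
$$p_0^{1-\alpha}\big(e^{-1/\psi(c)}\big)^\alpha+p_1^{1-\alpha}\big(e^{-c/\psi(c)}\big)^\alpha,$$
which is at most $1$ by (2) and the weighted arithmetic–geometric mean inequality. This proves the claim.

Let $B_j=g(r'+j)$ for $j=0,\dots,2N$. Ville's maximal inequality and a union bound give
$$\Pr\Big\{\max_j\sup_t\Gamma_t(B_j)\ge2\log_2N\Big\}\le\frac{2N+1}{N^2}\le\frac3N.\tag{11}$$

### 4) The bound on the stopping time

Consider a regular run with good $\mathbf S'$. Take $j=\lceil x_\tau-r'\rceil\le2N$ and $B=B_j\ge g(x_\tau)$. The increments $g(x_t)-g(x_{t-1})$ up to time $\tau$ are non-negative and sum to at most $B$. Also, $r'\le\kappa B$ by (1). Thus (10) implies
$$\sum_{t=t_0+1}^\tau c_t\le\tau-t_0-\frac LB+\kappa+1.$$
The function $\psi_B$ is non-increasing, is at most $1/\log2$, and vanishes beyond $x_\tau+1$. Therefore
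$$\sum_{t=t_0+1}^\tau\psi_B(x_{t-1})(x_t-x_{t-1})\ge\int_r^\infty\psi_B(x)\,dx-\log_2(4eN).$$
Combining these bounds with (3) and (9) yields
$$\Gamma_\tau(B)\ge T-\tau-2\log_2N-\kappa-7.$$

Put $n_0=T-4\log_2N-\kappa-7$. A regular run with good $\mathbf S'$ and $\tau<n_0$ lies in the event of (11). Regular runs with $\tau<n_0$ therefore have probability at most $12/N$. It follows that $\Pr\{\tau\ge n_0\}\ge1-\varepsilon-16/N$, and so
$$\mathbb E[\tau]\ge(1-\varepsilon)T-4\log_2N-\kappa-23 .$$
The last inequality is trivial if $n_0\le0$. This proves the lower bound in (4). ∎

### 5) Proof of Proposition 1

Repeat parts 1) and 2) with $N=\lceil T^\circ\rceil+1$. Every query now adds at most $g(r)$ to the log-likelihood ratio, so every regular run satisfies $(\tau-t_0)g(r)\ge L-r'$. By (1) and (9), this gives
$$\tau\ge T^\circ-2\log_2(4N)-\kappa.$$
The same inequality holds when $\tau>N$. It therefore holds with probability at least $1-\varepsilon-4/N$, and taking expectations completes the proof. ∎

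## Appendix C: Proof of Theorem 2

The function $\chi$ is an infimum of affine functions, so it is concave and upper semicontinuous, hence continuous on $[0,1]$. It is non-increasing, and $\chi(0)=1/C$. Since $I$ is concave with $I(1)=0$ and $I'(1)=-D$, we have $\chi(1)=1/D$.

For $R>0$, the expression in braces in (5) is thus at least the convex function $E/(bB)+(B-R)/D$. The two have the same value and right derivative at $B=R$. The infimum equals $E/(bR)$ exactly when this derivative is non-negative, which proves the last assertion of the theorem.

### 1) Achievability

Fix $B>R$ and $\eta>0$. Choose $R=x_0<\dots<x_m=B$ and $p_j\in(0,1)$ such that, with $t_j=(1+\eta)(x_j-x_{j-1})/I(p_j)$,
$$\Sigma:=\sum_{j=1}^mt_j\Big(1-\frac{p_jx_{j-1}}B\Big)\le(1+2\eta)\int_R^B\chi(x/B)\,dx.$$
Put $t^*=\Sigma+(E+2\eta)/(bB)$ and $M=\lceil1/(2\delta_n)\rceil$. A round has three steps.

First, find an interval $\mathcal I$ of length at most $n^{-2}$ with $O(\log n)$ queries, as in Appendix A. That construction applies because, for small $a$, the rows of $W^a$ are close to the two distinct rows of $W^0$, so that repetition gives reliable tests. The remaining $O(n)$ queries lie inside this interval. By the Lipschitz condition, their responses can be coupled to responses of $W^0$, except with probability $O(1/n)$.

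Second, split $\mathcal I$ into $\max\{M^d,\lceil e^{nR}\rceil\}$ equal parts. Select one with a capacity-achieving random code of length $\lceil n(R/C+\eta)\rceil$, where each query is the union of the parts whose current code symbol is $1$. If the selected part meets two cells, decide between them with $\lceil\sqrt n\rceil$ repetitions. Now $\mathcal I$ lies in one cell and has depth at least $nR$.

Third, for $j=1,\dots,m$, split $\mathcal I$ into $\lceil e^{n(x_j-x_{j-1})}\rceil$ equal parts and select one with an i.i.d. $\mathrm{Bern}(p_j)$ code of length $\lceil nt_j\rceil$. In a final block $m+1$, query the whole of $\mathcal I$ repeatedly. End this step after $\lceil nt^*\rceil$ queries in total, even if a block is unfinished. A response $y$ in block $j$ adds $\gamma_ynx_{j-1}$ to a score $Z$. Accept the cell if $Z\ge(E+\eta)n^2$, and otherwise restart.

If the cell is wrong, then given the codes, a response string with score $Z$ has probability at most $K_1^{\lceil nt^*\rceil}e^{-Z}$. Wrong acceptance therefore has probability at most $e^{-(E+\eta)n^2+O(n)}$, which is below $\varepsilon_n/2$ for large $n$.

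By the random coding theorem, all selections are correct with probability tending to one, uniformly in the target. While $\mathcal I$ contains the target, the mean score per query over $W^0$ is $nbp_jx_{j-1}$ in block $j\le m$, and $nbB$ in the final block. By the law of large numbers, with probability tending to one,
$$Z/n^2\ge bB(t^*-\Sigma)-o(1)=E+2\eta-o(1).$$
Hence $\mathbb E[\tau]\le n(R/C+\eta+t^*+o(1))$. Letting $\eta\to0$ and optimizing over $B$ proves achievability.

### 2) Converse

We use the uniform target and the conventions at the start of Appendix B. Fix $\theta\in(R/C,T_{\rm c})$, and choose $\eta\in(0,1)$ with $\theta+\eta R/C<T_{\rm c}$. Divide time into blocks of length $k=\lceil\sqrt n\rceil$, and put
$$m=\lceil\theta n/k\rceil,\qquad m_0=\lfloor(1-\eta)nR/(Ck)\rfloor .$$
It suffices to show that $\Pr\{\tau\le mk\}\to0$. Below, "with high probability" means with probability tending to one, uniformly over procedures.

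Let $q_j$ be the fraction of ones among the true answers in block $j$. For $m_0\le j\le m$, put
$$x_j:=R+\frac kn\sum_{i=m_0+1}^jI(q_i).$$

*Depth of the queries.* Generate $Y_t$ by degrading $\tilde Y_t\sim W^0(\cdot|X_t)$. Let $Q$ be the law on $\mathcal Y^k$ that chooses a type uniformly and then a uniform string of that type. A string of type $P$ has $Q$-probability at least $(k+1)^{-|\mathcal Y|}e^{-kH(P)}$. Define
$$\Xi_j:=\frac{\prod_{t\le jk}W^0(\tilde Y_t|X_t)}{Q^{\otimes j}(\tilde Y^{jk})}.$$
By Azuma's inequality, with high probability, the joint type of $(X_t,\tilde Y_t)$ in every block $j\le m$ is entrywise within $k^{-1/3}$ of $\mathrm{Bern}(q_j)\times W^0$. It is also supported where $W^0>0$. Uniform continuity of entropy then gives
$$\log\Xi_j\le k\sum_{i\le j}I(q_i)+o(n)\qquad\text{for all }j\le m.$$

Any probability density $\rho$ on the cube that is determined by $(U,Y^{jk})$ satisfies $\mathbb E[\rho(\mathbf S)/\Xi_j]\le1$. Indeed, this expectation is at most the mean of $\rho(\mathbf S)$ when the blocks of $\tilde Y$ are instead drawn independently from $Q$. Under that law, $\rho$ is independent of $\mathbf S$, so the mean is $1$.

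Apply Markov's inequality at level $n^2$, taking for $\rho$ the uniform density on each non-empty query up to time $mk$, and also the posterior density $\pi$ at time $m_0k$. With high probability,
$$-\log|\mathcal A_t|\le nx_j+o(n)\quad\text{whenever $X_t=1$ and $t$ is in a block $j\in(m_0,m]$},\tag{12}$$
$$\log\pi(\mathbf S)\le(1-\eta)nR+o(n).\tag{13}$$

*Evidence required.* With high probability, $\pi(\mathcal D)\le\frac12$. For $R=0$, this holds because $\pi$ is uniform. For $R>0$, (13) shows that the set where $\pi>e^{(1-\eta/2)nR}$ has vanishing expected posterior mass, while $|\mathcal D|\le e^{-nR+o(n)}$.

By Definition 2, query $t$ adds at most $\log K_1+X_t\gamma_{Y_t}\log(1/|\mathcal A_t|)$ to the log-likelihood ratio of $\mathbf S$ against any other point, where the second term is read as zero if $X_t=0$. Let
$$Z:=\sum_{t=m_0k+1}^{mk}X_t\gamma_{Y_t}\log\frac1{|\mathcal A_t|}.$$
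Empty queries do not change likelihood ratios. On $\{\tau\le mk\}$, we therefore have
$$\Lambda\ge K_1^{-mk}e^{-Z}\,\pi(\mathcal D^c)/\pi(\mathbf S).$$
By Lemma 2, $\Lambda\le n\varepsilon_n$ with high probability. Thus, with high probability, $\tau\le mk$ implies $Z\ge En^2-o(n^2)$.

*Evidence available.* Queries of size at least $1/n$ contribute $O(n\log n)$ to $Z$. For a smaller query with $X_t=1$, the conditional mean of $\gamma_{Y_t}$ is $b+o(1)$. Apply Azuma's inequality in each block and use (12). With high probability, $\tau\le mk$ then implies
$$E-o(1)\le b\,\frac kn\sum_{j=m_0+1}^mq_jx_j.\tag{14}$$

Put $B=x_m$, which (14) keeps bounded away from zero. The definition of $\chi$ gives
$$1\ge q_jx_j/B+\chi(x_j/B)\,I(q_j).$$
Multiply by $k/n$ and sum over $m_0<j\le m$. The last terms form a Riemann sum of a bounded monotone function, with mesh at most $Ck/n$. By (14),
$$\theta-\frac{(1-\eta)R}C\ge\frac E{bB}+\int_R^B\chi(x/B)\,dx-o(1)\ge T_{\rm c}-\frac RC-o(1).$$
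For large $n$, this contradicts the choice of $\eta$. Hence $\Pr\{\tau\le mk\}\to0$, and letting $\theta\uparrow T_{\rm c}$ completes the proof. ∎

## Appendix D: Proof of Corollary 1

Here $g(x)=x+\log(1/\nu)$. Let $T_1$ be defined by (3) with $x$ in place of $g(x)$. Shifting the integration variable gives $|T-T_1|\le\log_2(1/\nu)$. Moreover,
$$T_1(r,L)=\frac r{\log2}+\min_{B>0}F(B),\qquad F(B):=\frac LB+B\,G\Big(\frac rB\Big),$$
where $G(u):=\int_u^\infty\psi(1-w)\,dw$. Hence $T_1(\lambda r,\lambda^2L)=\lambda T_1(r,L)$ for $\lambda>0$. Since $G$ is convex, so is $F$.

Equation (2) gives $\psi(1-u(y))=1/y$, so $u$ increases from $0$ to $1$ and $G(u(y))=\int_y^\infty u'(z)z^{-1}dz$. Integration by parts yields
$$J(y)=\int_y^\infty\frac{(zu(z))'}{z^2}\,dz=\frac{u(y)}y+2G(u(y)).$$
Take $(r,L)=(R,E(R))$ from (6), and suppress the argument $y$. Then
$$F'(\beta)=-\frac L{\beta^2}+G(u)+\frac uy=0,\qquad F(\beta)=\beta J.$$
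Consequently,
$$T_1(R,E(R))=\beta\Big(\frac u{\log2}+J\Big)=1.$$

At $R=0$, homogeneity gives $T_1(0,L)=\sqrt{2J(\log2)L}$. Part (i) now follows from Theorem 1 and the Lipschitz dependence of $T$ on $r$.

For part (ii), note that $T_1(R,\cdot)$ is concave and strictly increasing, so its slope is bounded away from zero near $E(R)$. Also,
$$T_1\big(lR,\;E(R)l^2\pm Al\log l\big)=l\,T_1\Big(R,\;E(R)\pm\frac{A\log l}l\Big).$$
For a sufficiently large constant $A$, these two values lie on opposite sides of $l$, at distances that exceed the $O(\log l)$ remainder in Theorem 1. This proves the expansion.

Finally, for $R>0$ we have $F'(R)=-E(R)/R^2<0$. Hence $1=T_1(R,E(R))<R/\log2+E(R)/R$, which is the strict inequality. ∎
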